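\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{History-Independent Model Broadcast in Federated Learning: Nearly Tight Rates for Random-Walk Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent rateless scheme for federated learning quantizes the current global model in every round and lets clients decode it with their local models as priors. The delivered model depends only on the current global model and a shared seed, a property we call history independence. We study how far better priors and quantizers can lower the rate of such a broadcast. Rate is the conditional entropy of exactly decoded indices, and the weights follow a long Gaussian random walk that is independent of the seed. Let $\rho\ll1$ be the ratio of the per-round innovation to the permitted root-mean-square error. Fresh dithering costs $\Omega(\rho^{2/3})$ nats per weight and round, even if clients remember every past model. Every history-independent quantizer on blocks of $b$ weights, decoded from the last $L$ models, costs $\Omega(\max\{\rho/\sqrt b,\rho/\sqrt L,\rho^2\ln^2(1/\rho)\})$. We then construct a hierarchical rounding rule on a uniform grid. For $L\ge\rho^{-2}$, it is optimal within a constant factor when $b\le\rho^{-2+\delta}$ with $\delta>0$ fixed, and it has rate $\rho^{2-o(1)}$ when $b\ge\rho^{-2}$. In this model, history-independent broadcast therefore reaches the exponent of differential coding, whose rate is $\Theta(\rho^2)$, but must lose at least a squared logarithm.
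\end{abstract}

\section{Introduction}

In federated learning (FL), a server repeatedly averages the updates of its clients and returns the new model to them \cite{mcmahan}. On a wireless downlink, this large vector must reach many receivers over unreliable links in every round.

Qin \emph{et al.} \cite{qin} address this cost with rateless joint source-channel coding. Their server applies a freshly dithered scalar quantizer to the current model and encodes the bitplanes with Raptor codes. Each client decodes with a prior built from its own local model. The past thus helps a client to decode, but it has no effect on which model is decoded. Borrowing a term from data structures \cite{naor}, we call such a broadcast \emph{history-independent}. Its quantizer keeps no state, and any transmitter that holds the current model and the seed can reproduce the index.

Two limits of this design are unknown. \textit{First}, the prior uses a single earlier model, and a longer record might predict the index much better. \textit{Second}, the quantizer treats each weight separately, and joint quantization might produce a more predictable index. Both matter in long training runs, where the per-round innovation is only a small fraction $\rho$ of the tolerable error. Differential coding of a Gaussian random walk then needs about $\rho^2/2$ nats per weight and round \cite{tatikonda}, but it is not history-independent. We ask two questions.

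\textit{\textbf{RQ1:} How much rate must a history-independent broadcast spend, whatever quantizer and channel code it uses?}

\textit{\textbf{RQ2:} Can a quantizer that sees only the current model approach the rate of differential coding?}

We answer them for the random-walk model of Section III, with exact decoding and with rate measured by conditional entropy. Our contributions are the following.
\begin{itemize}
\item The dithered quantizer of \cite{qin} costs at least $0.48$ nats per weight and round when clients remember one model, however small $\rho$ is. It costs $\Omega(\rho^{2/3})$ when they remember all models.
\item With blocks of $b$ weights and a memory of $L$ models, every history-independent scheme costs $\Omega(\rho/\sqrt{\min\{b,L\}})$. It also costs $\Omega(\rho^2\ln^2(1/\rho))$ for all $b$ and $L$.
\item We construct a time-invariant quantizer that only rounds each weight up or down. For $L\ge\rho^{-2}$, it shows that the optimal rate is $\Theta_\delta(\rho/\sqrt b)$ when $b\le\rho^{-2+\delta}$, and $\rho^{2-o(1)}$ when $b\ge\rho^{-2}$.
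\end{itemize}

Section II discusses earlier work and Section III sets up the model. Section IV gives the lower bounds, Section V the construction, and Section VI the resulting rates. Section VII concludes. Table \ref{tab:not} collects the notation.

\begin{table}[t]
\centering
\caption{Main notation}
\label{tab:not}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$n$, $K$, $R$ & Numbers of weights, clients and rounds\\ \hline
$w_r$, $\hat w_r$ & Global model and delivered model in round $r$\\ \hline
$U_r$ & Quantization index in round $r$\\ \hline
$D$ & Mean-square error budget per weight\\ \hline
$v$, $s^2$ & Initial variance and innovation variance per weight\\ \hline
$\rho$ & Relative innovation $s/\sqrt D$\\ \hline
$b$, $L$ & Quantizer block length and client memory\\ \hline
$B$ & Rate in nats per weight and round\\ \hline
$m$, $J$ & Branching factor and depth of the rounding tree\\ \hline
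$C$ & Absolute constant that may change between uses\\ \hline
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Downlink broadcast in federated learning.}
In \cite{amiri}, the authors analyze the convergence of FL over digital and analog downlinks. In \cite{hu}, differential coding on two timescales is used to tolerate missed broadcasts. The scheme of \cite{qin} encodes the model itself and exploits temporal correlation at the decoder, and no converse is given there. The downlink lower bounds of \cite{grunt,tyurin} concern optimization with randomly sparsified messages. They do not address the entropy of a quantized trajectory.

\textbf{Quantization of slowly varying sources.}
In \cite{zamir}, the entropy of a dithered quantizer is identified with the mutual information of an additive-noise channel. The closest study of our quantity is \cite{marco}, which treats a fixed scalar quantizer. It shows that the entropy per unit time diverges as the sampling rate grows, and it finds the asymptotic entropy of one quantized Gaussian sample given the previous one. The entropy rate of a quantized Gaussian process is also studied computationally in \cite{magland}.

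Other work gives up history independence. The encoder may keep a state \cite{tatikonda,cont}, or the decoder may form its estimate from many past indices \cite{etezadi}. For a Gaussian random walk, the sequential rate-distortion function is $\frac12\ln(1+\rho^2)$ \cite{tatikonda}. In \cite{derpich}, the authors find the rate penalty for making the error uncorrelated with the source. Our logarithmic lower bound shows that history independence forces a penalty of the same kind.

\textbf{Stable rounding in high dimensions.}
In \cite{korw}, building on \cite{raz}, correlated sampling from a smooth product density is used to round so that two points are separated with probability proportional to their Euclidean distance. This is the starting point of our construction, and we sample by exponential races as in \cite{li}. Our additions are a stable pruning step and its recursive use, which control the entropy of the changes as well as their frequency. In \cite{panigrahy}, the entropy of a scalar hash given a nearby point is shown to scale linearly with the distance, which parallels the case $b=1$ of Lemma \ref{lem:block}. Two of our lower bounds use the Gaussian rotation argument of \cite{ko}.

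We know of no earlier history-independent scheme shown to have rate $o(\rho)$, and of no earlier converse for this problem that covers arbitrary block length and memory.

\section{System Model and Preliminaries}

This section defines the class of schemes, their rate, and the update model. Entropies are in nats.

\subsection{History-Independent Broadcast}

The global model $w_r\in\mathbb R^n$ evolves as
\begin{equation}
w_r=w_{r-1}+\frac1K\sum_{k=1}^K g^k_r,\qquad r=1,\dots,R,
\end{equation}
where $g^k_r$ is the update of client $k$. All parties share a random seed, which is independent of $w_0$ and the updates.

\begin{definition}\label{def}
Let $b$ divide $n$. A history-independent scheme with block length $b$ splits $w_r$ into $n/b$ blocks. It maps block $i$ to an index $U_{r,i}$ in a countable set and reconstructs that block from $U_{r,i}$. Both maps are measurable and may depend on $r$, $i$ and the seed. The reconstruction must satisfy
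\begin{equation}\label{eq:dist}
\E\|\hat w_r-w_r\|^2\le nD,\qquad r=0,\dots,R.
\end{equation}
\end{definition}

We write $U_r=(U_{r,i})_i$. The choice $b=n$ permits an arbitrary vector quantizer. The quantizer of \cite{qin} has $b=1$ and
\begin{equation}\label{eq:dither}
U_{r,i}=\mathrm{round}\Big(\frac{w_{r,i}}{\Delta}+\xi_{r,i}\Big),\quad
\hat w_{r,i}=\Delta(U_{r,i}-\xi_{r,i}).
\end{equation}
Here $\Delta=\sqrt{12D}$, and the seed consists of independent dithers $\xi_{r,i}$, uniform on $[-\frac12,\frac12]$. We idealize that scheme in two ways. The grid is fixed and unbounded, and all bitplanes are decoded without error.

\subsection{Rate with Conditional Priors}

Let $\Xi^k$ consist of the seed and all updates of client $k$. If clients remember the last $L\ge1$ indices, the rate is
\begin{equation}\label{eq:rate}
B=\max_k\frac1{nR}\sum_{r=0}^{R}H\big(U_r\mid U_{r-L},\dots,U_{r-1},\Xi^k\big),
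\end{equation}
where negative rounds are omitted. The local model $\hat w_{r-1}+g^k_r$, which serves as the prior in \cite{qin}, is available with $L=1$.

Eq. \eqref{eq:rate} is the Slepian--Wolf limit \cite{sw,tuncel}. The worst client must extract this much information from the downlink to decode exactly, whatever channel code is used. We take $B$ as the cost. We do not analyze a specific channel code or the complexity of computing the priors.

\subsection{Update Model}

The lower bounds use the first assumption below, and the construction uses the second. Let $\rho=s/\sqrt D$.

\begin{assumption}[Gaussian innovation]\label{as:1}
For some client $k$,
\[
w_r=w_{r-1}+\mu_r+sz_r,
\]
where $\mu_r$ is a function of that client's updates, $w_0\sim\mathcal N(0,vI)$, and $z_r\sim\mathcal N(0,I)$. The variables $w_0,z_1,\dots,z_R$ and the sequence $(g^k_r)_r$ are mutually independent.
\end{assumption}

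\begin{assumption}[Diffusive weights]\label{as:2}
The trajectories of the $n$ weights are mutually independent. Each satisfies $\E w_{0,i}^2\le v$ and
\[
\E(w_{r,i}-w_{r',i})^2\le2s^2|r-r'|\quad\text{for }|r-r'|\le\rho^{-2}.
\]
\end{assumption}

For example, let $w_0\sim\mathcal N(0,vI)$, and let $K\ge2$ clients have i.i.d.\ $\mathcal N(0,\frac{K^2s^2}{K-1}I)$ updates independent of $w_0$. Then both assumptions hold, with $\mu_r=g^k_r/K$.

Every result below assumes the regime
\begin{equation}\label{eq:regime}
\rho\le\frac1{100},\qquad v\ge32D,\qquad R\ge\rho^{-2}\ln\frac vD .
\end{equation}
In particular, $R\ge3\rho^{-2}$.

Independence between the trajectory and the seed is an idealization, since real updates react to the delivered model. The priors of \cite{qin} rest on a similar one, namely that model differences are i.i.d.\ and independent of the previous distortion.

\section{Converse Analysis of History-Independent Broadcast}

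In this section, we impose Assumption \ref{as:1} and \eqref{eq:regime}. We first keep the quantizer of \cite{qin} and ask what a better prior can achieve.

\begin{proposition}[Fresh dither]\label{prop}
The quantizer \eqref{eq:dither} has $B\ge0.48$ if $L=1$, and $B\ge\rho^{2/3}/2500$ for every $L$.
\end{proposition}

Appendix \ref{app:prop} gives the proof. Each new dither supplies an independent measurement of the model, and the client pays for these measurements although the distortion budget does not call for them.

We now allow every scheme in Definition \ref{def}. The first obstacle is isoperimetric, since small cells have large boundaries.

\begin{lemma}\label{lem:block}
If $b\le\rho^{-2}$, then $B\ge\rho/(512\sqrt b)$.
\end{lemma}

Appendix \ref{app:block} gives the proof.

The second obstacle is limited memory. A history-independent quantizer that is cheap to follow along random steps is also cheap to follow along aligned steps, and aligned steps cover distance much faster.

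\begin{lemma}\label{lem:mem}
If $L\le\rho^{-2}$, then $B\ge\rho/(512\sqrt L)$.
\end{lemma}

Appendix \ref{app:mem} gives the proof.

The third obstacle remains for all $b$ and $L$. A function of $w_r$ cannot distinguish the newest innovation from older ones, so it must respond to all of them equally.

\begin{lemma}\label{lem:log}
For all $b$ and $L$, $B\ge\rho^2\ln^2(1/\rho)/512$.
\end{lemma}

Appendix \ref{app:log} gives the proof.

If $b$ or $L$ exceeds $\rho^{-2}$, then the corresponding term $\rho/\sqrt b$ or $\rho/\sqrt L$ is below $\rho^2$ and is covered by Lemma \ref{lem:log}. The three lemmas therefore give the following bound.

\begin{theorem}[Converse]\label{thm:lower}
Under Assumption \ref{as:1} and \eqref{eq:regime}, every history-independent scheme satisfies
\begin{equation}
B\ge\frac1{512}\max\Big\{\frac{\rho}{\sqrt b},\ \frac{\rho}{\sqrt L},\ \rho^2\ln^2\frac1\rho\Big\}.
\end{equation}
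\end{theorem}

\begin{remark}
The design of \cite{qin} has $b=L=1$. Enlarging only one of these parameters leaves the rate at $\Omega(\rho)$. A rate of at most $\rho^{2-\delta}$ requires $\min\{b,L\}\ge512^{-2}\rho^{-2+2\delta}$.
\end{remark}

\section{Hierarchical Rounding for Model Broadcast}

In this section, we impose Assumption \ref{as:2} and \eqref{eq:regime}. We describe the quantizer, show that its intermediate outputs are stable, and then bound its rate.

\subsection{System Overview}

Rounding a long block as in \cite{korw} makes the index change rarely. However, each change redraws the whole block, which is expensive to describe. We therefore assemble candidates for a long block from a few candidates for each of its sub-blocks. Shorter sub-blocks keep their candidates for longer, so a new candidate can be described by pointing to existing pieces.

Fix integers $m,J\ge1$ with $m^J\le b$. Divide each block into groups of $m^J$ weights, and pad the last group with weights that are always zero. This at most doubles the number of weights. The weights of a group form the leaves of an $m$-ary tree, in which a node at level $j$ covers $m^j$ weights.

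An \emph{amplitude} is a finitely supported nonnegative vector $u=(u_a)$ of Euclidean norm one, indexed by integer vectors $a$. Its support is a set of candidate roundings. A \emph{clock family} is a collection $(\tau_a)$ of independent unit-mean exponential variables. The seed provides one clock family for every internal node and one more for every tree. These families are independent and are the same in all rounds.

\noindent\textbf{(1) Soft rounding.}
A leaf with weight $w$ sets $x=w/\sqrt D$ and, for $a\in\mathbb Z$,
\begin{equation}\label{eq:leaf}
u_a=\cos\big(\pi(x-a)/2\big)\,\mathbf 1\{|x-a|<1\}.
\end{equation}
This vector has norm one and moves at speed $\pi/2$ as $x$ varies.

\noindent\textbf{(2) Merging.}
An internal node forms the tensor product of the amplitudes of its $m$ children.

\noindent\textbf{(3) Pruning.}
For the merged amplitude $u$, the node uses its clocks to compute $t_a=\tau_a/u_a^2$ and $t_*=\min_at_a$, with $t_a=\infty$ if $u_a=0$. For $\gamma>1$, define
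\begin{equation}\label{eq:prune}
\omega^{(\gamma)}_a(u)=\max\{\gamma-t_a/t_*,\,0\}.
\end{equation}
The node outputs $P(u)=\omega^{(2)}(u)/\|\omega^{(2)}(u)\|$.

\noindent\textbf{(4) Selection and dequantization.}
Let $u$ be the output of the root, and let $(\tau_a)$ be the extra clock family of the tree. The index is $U=\arg\min_a\tau_a/u_a^2$, and the reconstruction is $\sqrt D\,U$.

Every coordinate of $U$ lies in the support of its leaf amplitude. Each weight is thus rounded up or down on the grid $\sqrt D\,\mathbb Z$, and \eqref{eq:dist} holds. The output can be split into bitplanes in the usual way.

\subsection{Stability of Pruning}

Pruning leaves a bounded expected number of candidates. The next lemma shows that it also increases squared distances by at most a constant factor in expectation, however large the input support is.

\begin{lemma}\label{lem:prune}
For fixed amplitudes $u,u'$ and a common clock family,
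\begin{align}
\E\|\omega^{(\gamma)}(u)\|^2&\le\gamma(\gamma-1)^2,\label{eq:p1}\\
\E\|\omega^{(\gamma)}(u)-\omega^{(\gamma)}(u')\|^2&\le16\gamma^2(\gamma-1)\|u-u'\|^2,\label{eq:p2}\\
\E\|P(u)-P(u')\|^2&\le64\|u-u'\|^2.\label{eq:p3}
\end{align}
\end{lemma}

Appendix \ref{app:prune} gives the proof.

Inner products of amplitudes lie in $[0,1]$, and $1-\prod_iq_i\le\sum_i(1-q_i)$ for $q_i\in[0,1]$. Hence merging satisfies
\begin{equation}\label{eq:tensor}
\Big\|\bigotimes_iu_i-\bigotimes_iu_i'\Big\|^2\le\sum_i\|u_i-u_i'\|^2 .
\end{equation}
Let $u_r$ be the output of a level-$j$ node in round $r$. The clocks of a node are independent of its inputs. Induction using Assumption \ref{as:2}, \eqref{eq:leaf}, \eqref{eq:p3} and \eqref{eq:tensor} therefore gives, for $|r-r'|\le\rho^{-2}$,
\begin{equation}\label{eq:sigma}
\E\|u_r-u_{r'}\|^2\le\sigma_j^2|r-r'|,\quad\sigma_j^2\triangleq5\cdot64^jm^j\rho^2 .
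\end{equation}
The base case uses $2(\pi/2)^2\le5$.

\subsection{Multilevel Entropy Analysis}

Set $\ell=1+\log_2\rho^{-2}$. Let $T_j$ be the largest number in $\{1,2,4,\dots\}$ with $5\ell^2\sigma_j^2T_j\le1$, and let $T_j=1$ if there is none. Then
\begin{equation}\label{eq:epoch}
\rho^{-2}\ge T_0\ge\dots\ge T_J,\qquad\frac1{m^jT_j}\le50\cdot64^j\ell^2\rho^2 .
\end{equation}
Divide the rounds $1,2,\dots$ into consecutive \emph{level-$j$ epochs} of $T_j$ rounds. These partitions are nested. To complete the last epoch, hold the model constant after round $R$. This preserves Assumption \ref{as:2} and at most doubles the number of rounds.

The \emph{list} of a level-$j$ node in a level-$j$ epoch is the union of the supports of its outputs during that epoch.

\begin{lemma}\label{lem:list}
Every list has expected size at most $20$. The list of a leaf has entropy at most $C$, given the index of the round before its epoch. The list of an internal node has entropy at most $Cm$, given the lists of its children in the enclosing epoch.
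\end{lemma}

Appendix \ref{app:list} gives the proof.

\begin{lemma}\label{lem:select}
Given the list of the root, the indices that a tree produces in a level-$J$ epoch have joint entropy at most $C(1+T_J\sigma_J)$.
\end{lemma}

Appendix \ref{app:select} gives the proof.

\begin{theorem}[Achievable rate]\label{thm:upper}
Under Assumption \ref{as:2} and \eqref{eq:regime}, let $L\ge\rho^{-2}$ and $m^J\le b$. Hierarchical rounding has rate
\begin{equation}\label{eq:upper}
B\le C\Big(\frac{8^J\rho}{m^{J/2}}+64^Jm\,\rho^2\ln^2\frac1\rho\Big).
\end{equation}
\end{theorem}

\begin{proof}
Consider a level-$0$ epoch $\{t+1,\dots,t+T_0\}$. Since $L\ge T_0$, the chain rule bounds the sum of its terms in \eqref{eq:rate} by
\[
H(U_{t+1},\dots,U_{t+T_0}\mid U_t)
\]
for every client. To bound this entropy, reveal all lists within the epoch from the leaves upward, and then reveal the indices.

There is one level-$j$ list for every $m^j$ weights and $T_j$ rounds. By Lemmas \ref{lem:list} and \ref{lem:select}, the entropy per weight and round is at most
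\[
\sum_{j=0}^J\frac{Cm}{m^jT_j}+\frac{C\sigma_J}{m^J}.
\]
Eqs. \eqref{eq:sigma} and \eqref{eq:epoch} bound this by the right side of \eqref{eq:upper}. Padding the weights and rounds changes only $C$.

It remains to count round $0$. Each coordinate of $U_0$ is an integer with second moment at most $(\sqrt{v/D}+1)^2$, so its entropy is at most $C\ln(v/D)$. By \eqref{eq:regime}, this adds at most $C\rho^2$ to $B$.
\end{proof}

\begin{remark}
The lists depend on later rounds of their epochs, but they appear only in the analysis. The quantizer uses the current model alone, and each term of \eqref{eq:rate} conditions on past indices only. No delay is introduced.
\end{remark}

\section{Performance Comparison}

Let $B^*(b,L)$ be the infimum of $B$ over history-independent schemes. The two preceding sections combine as follows.

\begin{theorem}[Optimal rate]\label{thm:main}
Suppose that Assumptions \ref{as:1} and \ref{as:2} and \eqref{eq:regime} hold, and that $L\ge\rho^{-2}$.
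\begin{enumerate}
\item For every $\delta\in(0,2]$, there is a constant $C_\delta$ such that $b\le\rho^{-2+\delta}$ implies
\[
\frac{\rho}{512\sqrt b}\le B^*(b,L)\le\frac{C_\delta\,\rho}{\sqrt b}.
\]
\item If $b\ge\rho^{-2}$, then
\[
\frac{\rho^2}{512}\ln^2\frac1\rho\le B^*(b,L)\le\rho^2e^{C\sqrt{\ln(1/\rho)}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:lower}.

For 1), take $J=\lceil8/\delta\rceil$ and $m=\lfloor b^{1/J}\rfloor$. Then $m^J\ge2^{-J}b$, so the first term of \eqref{eq:upper} is $O_\delta(\rho/\sqrt b)$. Also $m\le\rho^{-\delta/4}$, so the second term is $O_\delta(\rho^{2-\delta/2})$. This suffices because $\rho^{2-\delta/2}\le\rho/\sqrt b$.

For 2), take $J=\lceil\sqrt{\ln(1/\rho)}\rceil$ and $m=\lfloor\rho^{-2/J}\rfloor$. Then $2^{-J}\rho^{-2}\le m^J\le b$ and $m\le e^{2J}$. Both terms of \eqref{eq:upper} are at most $\rho^2e^{CJ}$.
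\end{proof}

These rates can be read in terms of a training horizon. The convergence theorem of \cite{qin} uses a learning rate of order $R^{-1/2}$, and its bound stays $O(R^{-1/2})$ as long as the total distortion $nD$ is of that order. This suggests the scaling $ns^2\asymp R^{-1}$, $nD\asymp R^{-1/2}$ and $nv\asymp1$. Then $\rho\asymp R^{-1/4}$, and \eqref{eq:regime} holds for large $R$.

Table \ref{tab:rates} lists the resulting totals within our update model. The comparison is asymptotic and the constants are not optimized. It makes no prediction about the ten-round experiments of \cite{qin}.

\begin{table}[t]
\centering
\caption{Rates under Assumptions 1 and 2, and total nats per weight when $\rho\asymp R^{-1/4}$}
\label{tab:rates}
\begin{tabular}{|l|c|c|}
\hline
Scheme & Rate $B$ & Total $RB$\\ \hline
Fresh dither, $L=1$ & $\ge0.48$ & $\Omega(R)$\\ \hline
Fresh dither, any $L$ & $\Omega(\rho^{2/3})$ & $\Omega(R^{5/6})$\\ \hline
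Any quantizer, $L=1$ & $\Omega(\rho)$ & $\Omega(R^{3/4})$\\ \hline
Best with $b=1$, $L\ge\rho^{-2}$ & $\Theta(\rho)$ & $\Theta(R^{3/4})$\\ \hline
Best with $b,L\ge\rho^{-2}$ & $\rho^{2-o(1)}$ & $R^{1/2+o(1)}$\\ \hline
History-dependent limit \cite{tatikonda} & $\Theta(\rho^2)$ & $\Theta(R^{1/2})$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

We studied how far priors and quantizer design can improve a broadcast that re-quantizes the current model in every round. For Gaussian random-walk updates and exact decoding, the rate is $\Omega(\rho)$ if either the block length or the client memory is bounded. Hierarchical rounding lowers it to $\rho^{2-o(1)}$ when both are at least $\rho^{-2}$, and both must be nearly that large. A factor $\ln^2(1/\rho)$ over differential coding cannot be removed.

The subpolynomial gap in the second part of Theorem \ref{thm:main} remains open, and we have no construction that matches the memory bound for intermediate $L$. Residual bit errors and trajectories that react to the seed are also outside our analysis.

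\appendix

The first four proofs share the following notation. Let $\Xi=\Xi^k$ for the client in Assumption \ref{as:1}, and put
\[
x_r=w_r-\sum_{j\le r}\mu_j,\qquad\hat x_r=\hat w_r-\sum_{j\le r}\mu_j .
\]
Then $x_r=w_0+s\sum_{j\le r}z_j$ is a Gaussian random walk independent of $\Xi$, with variance $v_r=v+rs^2$ per coordinate. Given $\Xi$, the index $U_r$ is a function of $x_r$, and $\hat x_r$ is a function of $U_r$. We may assume $B<\infty$. The chain rule gives
\begin{equation}\label{eq:joint}
nRB\ge H(U_0,\dots,U_R\mid\Xi).
\end{equation}

We also use the Gaussian rate-distortion bound. If independent Gaussian variables with variances $\nu_i$ are estimated from $Y$ with mean-square errors $d_i$, then their joint mutual information with $Y$ is at least $\sum_i\frac12\ln(\nu_i/d_i)$.

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

\begin{proof}
Condition on the client's updates. The coordinates are then independent, so consider one of them. Subtractive dithering gives $\hat x_r=x_r+e_r$, where the $e_r$ are i.i.d.\ uniform on $[-\Delta/2,\Delta/2]$ and independent of the walk \cite{zamir}.

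Let $L=1$ and $r\ge1$. The value $\hat x_r$ and the pair $(U_r,\xi_r)$ determine each other almost surely. A change of variables gives
\[
H(U_r\mid U_{r-1},\Xi)=h(\hat x_r\mid\hat x_{r-1})-\ln\Delta .
\]
Subtracting $\hat x_{r-1}$ and conditioning on $z_r$ yields
\begin{align*}
h(\hat x_r\mid\hat x_{r-1})&\ge h(e_r-e_{r-1}\mid\hat x_{r-1})\\
&\ge h(e_r-e_{r-1})-I(e_{r-1};x_{r-1}+e_{r-1}).
\end{align*}
The first term is the entropy $\ln\Delta+\frac12$ of a triangular density. The second is at most the Gaussian channel capacity $\frac12\ln(1+D/v)\le\frac1{64}$. Hence $B\ge\frac12-\frac1{64}\ge0.48$.

Now let $L$ be arbitrary, and put $T=\lceil\rho^{-2/3}\rceil\le1.05\rho^{-2/3}$. Estimate $x_t$ by $\max_{t\le r<t+T}\hat x_r-\Delta/2$. The absolute error is at most
\[
\max_{t\le r<t+T}|x_r-x_t|+\Big(\frac\Delta2-\max_{t\le r<t+T}e_r\Big).
\]
By Doob's inequality, the first term has $L^2$ norm at most $2s\sqrt T$. The second is $\Delta$ times the minimum of $T$ uniform variables on $[0,1]$, so its $L^2$ norm is at most $\sqrt2\Delta/T\le\sqrt{24}\,s\sqrt T$. The error thus has $L^2$ norm at most $7s\sqrt T$.

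Consecutive increments of the walk over $800T$ rounds are independent with variance $800Ts^2$. We can estimate each with mean-square error at most $196Ts^2$, so each contributes at least $\ln2$ to the mutual information. By \eqref{eq:regime}, $R\ge801T$, so at least $\lfloor R/(801T)\rfloor\ge R/(1602T)$ increments can be estimated. As $\Xi$ is independent of the walk, \eqref{eq:joint} gives $B\ge\ln2/(1602T)\ge\rho^{2/3}/2500$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:block}}\label{app:block}

\begin{proof}
Let $X,Z$ be independent $\mathcal N(0,I_b)$ vectors, and put $X_\theta=X\cos\theta+Z\sin\theta$. Let $q$ be a quantizer with reconstruction map $\psi$. Suppose that the error $e=X-\psi(q(X))$ satisfies $\E\|e\|^2\le bd$, where $0<d\le\frac14$. Write $p(\theta)=\Pr[q(X)\ne q(X_\theta)]$ and $\theta_*=2\sqrt{d/b}\le1$. We first show that
\begin{equation}\label{eq:iso}
p(\theta)\ge\frac1{128}\min\{1,\theta/\theta_*\},\qquad0<\theta\le\pi/2 .
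\end{equation}

Take $\theta\in[\theta_*,\pi]$ and put $\beta=2-2\cos\theta$. Then $\sin^2\theta\le\beta$ and $\beta\ge4\theta^2/\pi^2\ge d/b$. Define
\begin{align*}
F&=\|X_\theta-\psi(q(X))\|^2-\|e\|^2=F_1-\beta\langle X,e\rangle,\\
F_1&=\|X_\theta-X\|^2+2\sin\theta\,\langle Z,e\rangle .
\end{align*}
The pair $(X,X_\theta)$ is exchangeable. On the event $A=\{q(X)=q(X_\theta)\}$, exchanging the two points changes the sign of $F$. Hence $\E[F\mathbf 1_A]=0$, and
\[
\E[F_1\mathbf 1_A]\le\beta\,\E|\langle X,e\rangle|\le\beta b\sqrt d\le\beta b/2 .
\]
On the other hand, $\E F_1=\beta b$ and
\[
(\E F_1^2)^{1/2}\le\sqrt3\,\beta b+2\sqrt{\beta bd}\le4\beta b .
\]
The Cauchy--Schwarz inequality gives
\[
\beta b/2\le\E[F_1\mathbf 1_{A^c}]\le4\beta b\sqrt{p(\theta)},
\]
so $p(\theta)\ge1/64$ on $[\theta_*,\pi]$.

For $0<\theta\le\pi/2$, let $\kappa=\lceil\theta_*/\theta\rceil$, so that $\kappa\theta\in[\theta_*,\pi]$. Every pair $(X_{j\theta},X_{(j+1)\theta})$ has the law of $(X,X_\theta)$. A union bound gives $p(\kappa\theta)\le\kappa p(\theta)$. Since $\kappa\le2\max\{1,\theta_*/\theta\}$, this proves \eqref{eq:iso}.

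Now fix $r\ge1$. Conditioning on the past of the walk gives
\[
H(U_r\mid U_{r-L},\dots,U_{r-1},\Xi)\ge\sum_{i=1}^{n/b}H(U_{r,i}\mid x_{r-1},\Xi),
\]
because the blocks are then independent. The entropy of a distribution is at least the probability that two independent samples from it differ, since $-\ln y\ge1-y$. Two copies of $x_r/\sqrt{v_r}$ drawn independently given $x_{r-1}$ have correlation $\cos\theta=1-s^2/v_r$. Hence $s\sqrt{2/v_r}\le\theta\le\pi/2$.

Choose a block uniformly at random. By Markov's inequality, its mean-square error given $\Xi$ is at most $2bD$ with probability at least $\frac12$. In that case \eqref{eq:iso} applies with $d=2D/v_r$, and $\theta/\theta_*\ge\rho\sqrt b/2$. Since $\rho\sqrt b\le1$, round $r$ costs at least
\[
\frac nb\cdot\frac12\cdot\frac1{128}\cdot\frac{\rho\sqrt b}2=\frac{n\rho}{512\sqrt b}.
\]
Summing over $r$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mem}}\label{app:mem}

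\begin{proof}
All entropies in this proof are conditioned on $\Xi$. The distance $\mathsf d(V,V')=H(V\mid V')+H(V'\mid V)$ satisfies the triangle inequality. Define the windows
\[
V_i=(U_{iL},\dots,U_{iL+L-1}),\qquad0\le i<N,
\]
where $N=\lfloor(R+1)/L\rfloor\ge3$. The chain rule gives
\[
nRB\ge H(V_0)+\sum_{i=1}^{N-1}H(V_i\mid V_{i-1}).
\]
Also,
\[
\mathsf d(V_{i-1},V_i)=2H(V_i\mid V_{i-1})+H(V_{i-1})-H(V_i).
\]
These distances therefore sum to at most $2nRB$, and
\begin{equation}\label{eq:tele}
\sum_{i=1}^{N-2}\mathsf d(V_{i-1},V_{i+1})\le4nRB .
\end{equation}

Fix $i$ and put $t=(i+1)L$. Given $\Xi$, we can write $V_{i+1}=\Phi(x_t,\zeta)$, where $\zeta$ collects the innovations after round $t$. Continue the walk twice, independently, from round $t-L$. Each of the resulting windows $V'$ and $V''$ has the same joint law with $V_{i-1}$ as $V_{i+1}$ has. Thus
\[
\mathsf d(V',V'')\le2\,\mathsf d(V_{i-1},V_{i+1}).
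\]
The two copies of $x_t$ have correlation $\cos\theta=1-Ls^2/v_t$.

Let $X,Z$ be independent $\mathcal N(0,I_n)$ vectors, and let $\zeta_0,\zeta_1,\dots$ be independent copies of $\zeta$. Put
\[
y_j=\sqrt{v_t}\,(X\cos j\theta+Z\sin j\theta),\qquad V^{(j)}=\Phi(y_j,\zeta_j).
\]
Every pair $(V^{(j)},V^{(j+1)})$ has the law of $(V',V'')$. For each integer $\kappa\ge1$, it follows that
\begin{equation}\label{eq:chain}
\mathsf d(V^{(0)},V^{(\kappa)})\le2\kappa\,\mathsf d(V_{i-1},V_{i+1}).
\end{equation}

Let $\theta_*=\arcsin(2\sqrt{D/v_t})\le\pi/4$ and $\kappa=\lceil\theta_*/\theta\rceil$. Since $\sin^2\theta\le2Ls^2/v_t\le2D/v_t$, we have $\theta\le\theta_*$ and so $\kappa\theta\in[\theta_*,2\theta_*]$. Moreover, $\theta_*\le\pi\sqrt{D/v_t}$ and $\theta\ge s\sqrt{2L/v_t}$. Hence $\kappa\le5/(\rho\sqrt L)$.

Given $(y_0,\zeta_0)$, the vector $y_\kappa$ is Gaussian with variance $v_t\sin^2(\kappa\theta)\ge4D$ per coordinate. The first index in $V^{(\kappa)}$ reconstructs it with mean-square error at most $nD$. Therefore
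\[
H(V^{(\kappa)}\mid V^{(0)})\ge I(y_\kappa;V^{(\kappa)}\mid y_0,\zeta_0)\ge n\ln2 .
\]
By \eqref{eq:chain}, each term in \eqref{eq:tele} is at least $n\rho\sqrt L\,(\ln2)/10$. There are $N-2\ge R/(6L)$ terms. We conclude that
\[
B\ge\frac{\rho\ln2}{240\sqrt L}\ge\frac{\rho}{512\sqrt L}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:log}}\label{app:log}

\begin{proof}
Let $\hat z_j=\E[z_j\mid U_0,\dots,U_R,\Xi]$. Eq. \eqref{eq:joint}, the Gaussian rate-distortion bound and $-\ln y\ge1-y$ give
\begin{equation}\label{eq:energy}
nRB\ge\frac12\sum_{j=1}^R\E\|\hat z_j\|^2 .
\end{equation}
Let $T=\lfloor\rho^{-2}\rfloor$, and fix $t$ with $0\le t\le R-T$. For $1\le i\le T$, put $y_i=\hat x_{t+i}-\hat x_t$. Then
\[
(\E\|y_i\|^2)^{1/2}\le2\sqrt{nD}+s\sqrt{nT}\le3\sqrt{nD}.
\]

The vector $\hat x_r$ is a function of $(x_r,\Xi)$. Moreover, $\E[z_j\mid x_r,\Xi]$ equals $sx_r/v_r$ for $j\le r$ and vanishes for $j>r$. Since $y_i$ is also a function of the indices and $\Xi$, we obtain, for $1\le i,j\le T$,
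\[
\E\langle y_i,\hat z_{t+j}\rangle=\E\langle y_i,z_{t+j}\rangle=ns\,\alpha_i\mathbf 1\{j\le i\},
\]
where
\[
\alpha_i=\frac{\E\langle\hat x_{t+i},x_{t+i}\rangle}{nv_{t+i}}\ge1-\sqrt{D/v}\ge\frac12 .
\]
Because $\sum_{j<i}1/(i-j)\ge\ln i$, it follows that
\[
\sum_{i\ne j}\frac{\E\langle y_i,\hat z_{t+j}\rangle}{i-j}\ge\frac{ns}2\ln T!\ge\frac{nsT}2\ln\frac Te .
\]

Hilbert's inequality states that the matrix with entries $1/(i-j)$ off the diagonal and zeros on the diagonal has operator norm at most $\pi$ \cite{mv}. Apply it to each coordinate and use Cauchy--Schwarz. With $S=\sum_{j=1}^T\E\|\hat z_{t+j}\|^2$, the left side above is at most $3\pi\sqrt{nDTS}$. Hence
\[
S\ge\frac{nT\rho^2\ln^2(T/e)}{36\pi^2}.
\]
There are at least $R/(2T)$ disjoint windows of length $T$, so \eqref{eq:energy} gives $B\ge\rho^2\ln^2(T/e)/(144\pi^2)$. Finally, $\ln(T/e)\ge1.7\ln(1/\rho)$ for $\rho\le1/100$, and $144\pi^2/1.7^2<512$.
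\end{proof}

\subsection{Proof of Lemma \ref{lem:prune}}\label{app:prune}

\begin{proof}
The ratios $t_a/t_*$ do not change when $u$ is rescaled. For any nonzero, nonnegative, finitely supported $u$, we may therefore treat the $t_a$ as independent exponentials with rates $p_a=u_a^2/\|u\|^2$. The minimizer $a_*$ has law $p$ and is independent of $t_*$, which has mean one. Given $(a_*,t_*)$, the excess $t_a-t_*$ of any other candidate is exponential with rate $p_a$. Thus
\begin{equation}\label{eq:race}
\Pr[t_a<\gamma t_*\mid a_*]\le(\gamma-1)p_a,\qquad a\ne a_* .
\end{equation}
The expected support size of $\omega^{(\gamma)}(u)$ is hence at most $\gamma$. Each entry is at most $\gamma-1$, which proves \eqref{eq:p1}.

For \eqref{eq:p2}, let $u(\lambda)=(1-\lambda)u+\lambda u'$ and $f(\lambda)=\omega^{(\gamma)}(u(\lambda))$. Nonnegativity gives $\|u(\lambda)\|^2\ge\frac12$. The function $f$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$.

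Fix $\lambda\in(0,1)$, and let $p$ correspond to $u(\lambda)$. On the support of $u(\lambda)$, put $\eta_a=(u'_a-u_a)/u_a(\lambda)$. Then
\[
\sum_ap_a\eta_a^2=\frac{\|u-u'\|^2}{\|u(\lambda)\|^2}\le2\|u-u'\|^2 .
\]
Almost surely, the minimizer at $\lambda$ is unique and no ratio equals $\gamma$. The derivative of $t_a/t_*$ is then $2(t_a/t_*)(\eta_{a_*}-\eta_a)$, so
\[
|f_a'(\lambda)|\le2\gamma\,|\eta_{a_*}-\eta_a|\,\mathbf 1\{t_a<\gamma t_*\}.
\]
By \eqref{eq:race},
\begin{align*}
\E\|f'(\lambda)\|^2&\le4\gamma^2(\gamma-1)\sum_{a,c}p_ap_c(\eta_a-\eta_c)^2\\
&\le8\gamma^2(\gamma-1)\sum_ap_a\eta_a^2\\
&\le16\gamma^2(\gamma-1)\|u-u'\|^2 .
\end{align*}
Now \eqref{eq:p2} follows from $\|f(1)-f(0)\|^2\le\int_0^1\|f'\|^2d\lambda$ and Tonelli's theorem.

Finally, $\omega^{(2)}_{a_*}=1$, so $\|\omega^{(2)}\|\ge1$. On such vectors, normalization coincides with projection onto the unit ball, which is $1$-Lipschitz. Thus \eqref{eq:p3} follows from \eqref{eq:p2} with $\gamma=2$.
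\end{proof}

\subsection{Proof of Lemma \ref{lem:list}}\label{app:list}

We use the Rademacher--Menshov argument in the following form. Let $f_0,\dots,f_{2^i}$ be random vectors with $\E\|f_r-f_{r'}\|^2\le\sigma^2|r-r'|$. Then
\begin{equation}\label{eq:rm}
\Big(\E\sum_a\max_r|f_{r,a}-f_{0,a}|^2\Big)^{1/2}\le(i+1)\,\sigma\,2^{i/2}.
\end{equation}
To see this, let $S_{h,a}^2$ be the sum of the squared increments of coordinate $a$ over the aligned intervals of length $2^h$, for $0\le h\le i$. Each interval $[0,r]$ is a union of at most one aligned interval of each length. The maximum for coordinate $a$ is therefore at most $\sum_hS_{h,a}$. Since $\E\sum_aS_{h,a}^2\le\sigma^22^i$, Minkowski's inequality gives \eqref{eq:rm}.

\begin{proof}[Proof of the lemma]
Let $t$ be the round before the epoch, and let $\Lambda$ be the list.

\emph{Leaves.} Let $M$ be the maximum of $|w_r-w_t|/\sqrt D$ over the epoch, for the weight at this leaf. Since $\ell\rho\le1/5$, the inequality $5\ell^2\sigma_0^2T_0\le1$ holds. Eq. \eqref{eq:rm} gives $\E M^2\le2\ell^2\rho^2T_0\le1$, so $\E\lceil M\rceil\le2$.

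Every element of $\Lambda$ is an integer within distance $\lceil M\rceil+1$ of the corresponding coordinate of $U_t$. There are $2\lceil M\rceil+3$ such integers, so $\E|\Lambda|\le7$. A nonnegative integer with mean at most $2$ has entropy at most $2$. Revealing $\lceil M\rceil$ and then one bit per integer gives $H(\Lambda\mid U_t)\le2+7\ln2$.

\emph{Size at internal nodes.} Let $\bar u_r$ be the merged input of a level-$j$ node, and put $f_r=\omega^{(3)}(\bar u_r)$. A candidate in the support of $P(\bar u_r)$ has $t_a/t_*<2$ and hence $f_{r,a}>1$. Therefore
\[
|\Lambda|\le\sum_a\max_rf_{r,a}^2 ,
\]
where the maximum is over the epoch. Lemma \ref{lem:prune}, \eqref{eq:tensor} and \eqref{eq:sigma} give $\E\|f_r\|^2\le12$ and
\[
\E\|f_r-f_{r'}\|^2\le288\,m\sigma_{j-1}^2|r-r'|\le5\sigma_j^2|r-r'|.
\]
If $T_j=1$, then $\E|\Lambda|\le12$. Otherwise $5\ell^2\sigma_j^2T_j\le1$, and \eqref{eq:rm}, started at round $t$, gives $\E|\Lambda|\le(\sqrt{12}+1)^2\le20$.

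\emph{Entropy at internal nodes.} The list $\Lambda$ is a subset of the Cartesian product $\Pi$ of the children's lists. These lists depend on disjoint weights and disjoint clocks, so they are independent. Hence $\E|\Pi|\le20^m$.

Consider the coding distribution that includes each element of $\Pi$ independently with probability $q=20^{-m}/2$. Entropy is at most cross-entropy, so the entropy of $\Lambda$ given the children's lists is at most
\[
\E|\Lambda|\ln\frac1q+\E|\Pi|\ln\frac1{1-q}\le20\ln(2\cdot20^m)+1\le Cm.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:select}}\label{app:select}

\begin{proof}
In this proof, $u_r$ is the output of the root, $U_r$ is the index of the tree, and $\Lambda$ is the list of the root. The selection clocks are independent of the $u_r$ and therefore of $\Lambda$.

Condition on the $u_r$. For a finite set of rounds, let $u^+$ and $u^-$ be their coordinatewise maximum and minimum. Candidate $a$ is selected in all these rounds if $\tau_a/(u_a^-)^2<\tau_c/(u_c^+)^2$ for every $c\ne a$. This event has probability at least $(u_a^-)^2/\|u^+\|^2$, and the events for different $a$ are disjoint. Since $\|u^+\|\ge1$, the probability that the indices are not all equal is at most
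\begin{equation}\label{eq:change}
1-\frac{\|u^-\|^2}{\|u^+\|^2}\le2\Big(1-\frac{\|u^-\|}{\|u^+\|}\Big)\le2\|u^+-u^-\| .
\end{equation}

Call $r$ a \emph{change} if $U_r\ne U_{r-1}$. We first describe the set of changes. Apply \eqref{eq:change} to an interval of $2^i\le T_J$ rounds together with the preceding round. By \eqref{eq:sigma} and \eqref{eq:rm}, the interval contains a change with probability at most $4(i+1)\sigma_J2^{i/2}$.

Use one bit to state whether the epoch contains a change. For every dyadic subinterval of length at least two that contains a change, use two bits to state which of its halves do. This prefix-free description determines the set of changes. Its expected length in bits is at most
\[
1+2\sum_{i\ge1}\frac{T_J}{2^i}\,4(i+1)\sigma_J2^{i/2}\le1+CT_J\sigma_J .
\]

It remains to name the index in the first round of the epoch and at each change. Each such index belongs to $\Lambda$. The first costs at most $\E\ln|\Lambda|\le\ln20$. For any later round, apply \eqref{eq:change} to rounds $r-1$ and $r$:
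\begin{align*}
\E\big[\mathbf 1\{U_r\ne U_{r-1}\}\ln|\Lambda|\big]&\le2\,\E\big[\|u_r-u_{r-1}\|\ln|\Lambda|\big]\\
&\le2\sigma_J\sqrt{\E\ln^2|\Lambda|}\le2\sqrt{20}\,\sigma_J .
\end{align*}
The last step uses $\ln^2y\le y$ for $y\ge1$ and Lemma \ref{lem:list}. Adding these costs over the $T_J$ rounds gives $C(1+T_J\sigma_J)$.
\end{proof}

\end{document}
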